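\documentclass[12pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\s}{\mathbf s}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\qt}{\tilde q}
\newcommand{\ct}{\tilde c}
\newcommand{\gt}{\tilde\gamma}

\begin{document}
\title{\bf Waiting times and relative entropy at a vanishing time step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative entropy rate $\s$ of two continuous-time processes can be estimated by
sampling $n$ symbols with time step $\de$ and comparing two waiting times. Almost sure
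consistency is known for finite Markov chains when first $n\to\infty$ and then
$\de\to0$. We prove it along every sequence $\de_n\to0$ with
$n\de_n/\log n\to\infty$, for stationary $\psi$-mixing processes on a compact metric
space, observed with vanishing spatial mesh. For irreducible finite Markov chains with
$\s<\infty$, and $n\de_n$ increasing to infinity, we show that this condition is also
necessary. If moreover $n\de_n/\log\log n\to\infty$, we compute the upper and lower
limits of the estimator. Their distance from $\s$ has three regimes, and saturates at
$\log2$ times the mean jump rate.
\end{abstract}

\section{Introduction}

A word of probability $p$ should take about $1/p$ steps to appear. For sufficiently
mixing stationary sequences this is a theorem, which turns waiting times into estimators
of entropy and cross entropy \cite{WZ,Sh,Ko}. More recently, mixing has been replaced by
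decoupling inequalities, with applications to entropy production \cite{C1,C2} and to
large deviations \cite{CR}. In all these works the discrete-time processes stay fixed
while the word grows.

In continuous time one must also choose a time step $\de$. Let $W_n^\de(X|Y)$ be the
number of steps needed to find the first $n$ samples of $X$ among the samples of $Y$,
and let $X'$ be an independent copy of $X$. For irreducible Markov chains on a finite
set, Chazottes, Giardin\`a and Redig \cite[Section 3.2]{CGR} proved that
\begin{equation}\label{old}
\lim_{\de\to0}\lim_{n\to\infty}\frac1{n\de}
\log\frac{W_n^\de(X|Y)}{W_n^\de(X|X')}=\s\qquad\text{almost surely},
\end{equation}
where $\s$ is the relative entropy per unit time. To obtain a single sequence of
estimators, one has to take $\de=\de_n$. For this joint limit they proved convergence in
probability when $n\de_n^2/\log n\to\infty$. We know of no later improvement of either
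statement. Related work treats approximate matching in discrete time, including the
limit of small distortion \cite{DK}, and template matching between point processes with
a fixed score function \cite{Chi}.

The present paper determines when the joint limit holds. Theorem \ref{lln} gives almost
sure convergence as soon as $n\de_n/\log n\to\infty$. It needs a $\psi$-mixing type
inequality and a compact state space, but no Markov property. It therefore covers hidden
Markov chains with finitely many states, and elliptic diffusions on compact manifolds.
On a finite state space, $n\de_n\to\infty$ is enough for convergence in probability.

Theorem \ref{osc} shows that the logarithmic threshold is exact for every pair of
irreducible finite Markov chains with $\s<\infty$, provided $n\de_n$ increases to
infinity. It also describes what happens at the threshold. Take for instance
$\de_n=\log n/(\alpha n)$, and let $\lambda$ be the mean jump rate of $X$. The estimator
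converges to $\s$ in probability, while its upper and lower limits are almost surely
$\s\pm\Psi(\alpha)$, where
\begin{equation}\label{psi}
\Psi(\alpha)=
\begin{cases}
\alpha, & 0\le\alpha\le\lambda/2,\\
\lambda-\alpha+\lambda\log(2\alpha/\lambda), & \lambda/2\le\alpha\le\lambda,\\
\lambda\log2, & \lambda\le\alpha\le\infty.
\end{cases}
\end{equation}
A breakdown of the law of large numbers on logarithmic windows is familiar from the
Erd\H os--R\'enyi law \cite{ER}. Here it is caused by the motion of the sampling grid.

Section \ref{naive} explains the threshold and formula \eqref{psi} informally. Section
\ref{main} states and proves the two theorems. Two estimates on unusually early matches
are postponed to Section \ref{early}.

\section{A naive count}\label{naive}

This section is heuristic and is not used in the proofs. Put $T=n\de_n$. A waiting time
is shorter than its typical value by a factor $e^{-\rho T}$ with probability about
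$e^{-\rho T}$. If $\log n=\alpha T$, then about $M=e^{\alpha T}$ different time steps are
tried on essentially the same piece of trajectory. If these trials were independent, we
would see every $\rho<\alpha$.

They are not independent, because they all look for the same $N\approx\lambda T$ jumps.
A match prescribes the grid interval in which each jump falls. In units of $\de_n$, it
confines the vector of jump times to a unit cube in $\R^N$ containing the vector of jump
times of $X$. Changing $n$ translates this cube in an almost random way. What matters is
thus the volume of the union of $M$ random unit cubes with a common point. A point at
displacement $z\in[-1,1]^N$ lies in a given cube with probability $\prod_i(1-|z_i|)$, so
the volume should be
\[
\int_{[-1,1]^N}\min\Big\{1,\,M\prod_{i=1}^N(1-|z_i|)\Big\}\,dz\approx e^{\Psi(\alpha)T}.
\]
For small $\alpha$ the cubes hardly overlap. For large $\alpha$ they nearly fill
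$[-1,1]^N$, which accounts for the constant $\log2$.

\section{Main results: the joint limit}\label{main}

Let $(A,d)$ be a compact metric space. On the space of c\`adl\`ag paths
$\omega:[0,\infty)\to A$, let $\theta_t$ be the shift and
$\F_t=\sigma(\omega_r:r\le t)$. The processes $X,X',Y$ are independent and stationary,
with laws $\P,\P,\Q$. We write $\Pr$ and $\E$ for their joint law and expectation.

\subsection{Relative entropy: comparing two mixing processes}

Our standing assumption is that there are $K\ge1$ and an integer $g\ge1$ such that
\begin{equation}\label{mix}
K^{-1}\Q(E)\Q(F)\le\Q(E\cap\theta_{t+g}^{-1}F)\le K\,\Q(E)\Q(F)
\end{equation}
for all $t\ge0$, $E\in\F_t$ and measurable $F$, and that $\P$ satisfies the left-hand
inequality.

Condition \eqref{mix} is called $\psi^\pm$-mixing in \cite{DK}, and follows from
$\psi$-mixing. A stationary Markov process satisfies it if its transition density at
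time $g$, relative to the invariant law, lies in $[K^{-1},K]$. Examples are irreducible
finite chains, and elliptic diffusions with smooth coefficients on a closed connected
manifold. The condition passes to continuous functions of a process, hence to finite
hidden Markov chains. It also passes to the time-reversed process, which is the
reference process for entropy production.

Each $\theta_L$, $L>0$, is ergodic for $\P$. Indeed, for invariant $F$ the inequality
$\P(E\cap F)\ge\P(E)\P(F)/K$ extends by approximation to all $E$, and we can take
$E=F^c$. Next, suppose that events $E_j$ depend on time intervals separated by gaps of
length at least $g$. Induction on the lower bound in \eqref{mix} gives
\begin{equation}\label{miss}
\Q\Big(\bigcap_jE_j^c\Big)\le\prod_j\Big(1-\frac{\Q(E_j)}K\Big)
\le\exp\Big(-\frac1K\sum_j\Q(E_j)\Big).
\end{equation}

Let $H_t$ be the relative entropy of $\P$ with respect to $\Q$ on $\F_t$. The
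Donsker--Varadhan formula (see \cite{DZ}) reads
\begin{equation}\label{dv}
H_t=\sup\big\{\E_\P\varphi-\log\E_\Q e^\varphi:\
\varphi\text{ bounded and $\F_t$-measurable}\big\}.
\end{equation}
With \eqref{mix} it gives $H_{t+g+t'}\ge H_t+H_{t'}-\log K$. The nondecreasing function
$t\mapsto H_{t-g}-\log K$ is therefore superadditive, and
\[
\s=\lim_{t\to\infty}H_t/t\in[0,\infty]
\]
exists. For example, for two diffusions on a torus with identity diffusion matrix and
smooth drifts $b,\tilde b$, Girsanov's formula gives
$\s=\frac12\E|b(X_0)-\tilde b(X_0)|^2$.

\subsection{Law of large numbers}

Fix time steps $\de_n$ with
\[
\de_n\to0,\qquad T_n:=n\de_n\to\infty.
\]
Fix also Borel maps $\pi_n:A\to A$ with finite range whose mesh $\sup_xd(\pi_nx,x)$
tends to $0$, at any rate. If $A$ is finite, $\pi_n$ is the identity. Define
\begin{align*}
C_n&=\{\omega:\pi_n\omega_{i\de_n}=\pi_nX_{i\de_n}\text{ for }1\le i\le n\},\\
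W_n(X|Y)&=\inf\{k\ge1:\theta_{k\de_n}Y\in C_n\},\qquad
S_n=\frac1{T_n}\log\frac{W_n(X|Y)}{W_n(X|X')}.
\end{align*}
For finite $A$, this is the estimator in \eqref{old} with $\de=\de_n$.

\begin{theorem}\label{lln}
Under the standing mixing assumption, the following hold.
\begin{enumerate}
\item[(a)] If $T_n/\log n\to\infty$, then $S_n\to\s$ almost surely.
\item[(b)] If $\s<\infty$, then almost surely $|S_n-\s|\le6(\log n)/T_n+o(1)$.
\item[(c)] If $A$ is finite and $\P$ is not carried by the constant paths, then
$S_n\to\s$ in probability.
\end{enumerate}
\end{theorem}

The proof starts from the identity
\begin{equation}\label{split}
T_nS_n=\Lambda_n+\log V_n-\log V_n',
\end{equation}
where
\[
\Lambda_n=\log\frac{\P(C_n)}{\Q(C_n)},\qquad V_n=W_n(X|Y)\Q(C_n),\qquad
V_n'=W_n(X|X')\P(C_n).
\]
When $\Q(C_n)=0$, almost surely $S_n=\Lambda_n=\infty$, and we put $V_n=1$.

We first control $V_n$ and $V_n'$. For $m=1$ the next lemma is the argument of
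Kontoyiannis \cite{Ko}. Larger $m$ will remove a loss of order $1/\de_n$.

\begin{lemma}\label{hit}
Let $n\de\ge g$, let $C\in\F_{n\de}$ with $\Q(C)>0$, and put
$W=\inf\{k\ge1:\theta_{k\de}Y\in C\}$. Let $1\le m\le n$ be such that the sets
$\theta_{k\de}^{-1}C$, $1\le k\le m$, are disjoint. Then, for $v\ge1$,
\[
\Pr\big(W\Q(C)\le1/v\big)\le1/v,\qquad\Pr\big(W\Q(C)>6Kvn/m\big)\le e^{-v}.
\]
The same holds with $(X',\P)$ in place of $(Y,\Q)$.
\end{lemma}

\begin{proof}
The first inequality is a union bound. For the second, the events
$E_j=\bigcup_{k=1}^m\theta_{(3nj+k)\de}^{-1}C$ have probability $m\Q(C)\le1$, and depend
on intervals at distance at least $n\de$ from each other. Take
$J=\lceil Kv/(m\Q(C))\rceil\le2Kv/(m\Q(C))$. Applying \eqref{miss} to
$E_0,\dots,E_{J-1}$ gives $\Pr(W>3nJ)\le e^{-v}$.
\end{proof}

\begin{proposition}\label{sandwich}
Almost surely, $n^{-2}\le V_n\le n^2$ for large $n$. Under the assumptions of Theorem
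\ref{lln}(c), almost surely $V_n\le T_n^2\log n$ for large $n$, and
$\Pr(T_n^{-1}\le V_n\le T_n^3)\to1$. The same holds for $V_n'$.
\end{proposition}

\begin{proof}
Condition on $X$. For the first claim use Lemma \ref{hit} with $m=1$, with $v=n^2$ and
$v=2\log n$ respectively, and apply the Borel--Cantelli lemma.

In the finite case, $X$ is constant on some interval $[0,h]$ with $0<h=h(X)\le1$. By
ergodicity, $X$ is almost surely not constant on $[0,\infty)$. Hence, for large $n$, the
word $(X_{i\de_n})_{1\le i\le n}$ is nonconstant, while its first
$m=\lfloor h/\de_n\rfloor$ letters agree. Such a word has no period smaller than $m$, so
the disjointness required in Lemma \ref{hit} holds. Since $n/m\le2T_n/h$ for large $n$,
the choices $v=2\log n$ and $v=T_n$ give the remaining claims.
\end{proof}

We turn to $\Lambda_n$. The partitions into words are not nested as $n$ varies, and
$T_n^{-1}\log\P(C_n)$ typically diverges. Instead of treating the two probabilities
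separately, we compare $\Lambda_n$ with quantities that do not depend on the grid.
Ergodic theorems for densities go back to Barron and Orey \cite{Ba,Or}, for Markov
reference measures. In part (ii) below we use the covering technique of Steele
\cite{St}, which was adapted to gaps by Raqu\'epas \cite{Ra}.

\begin{proposition}\label{lik}
\begin{enumerate}
\item[(i)] For each real $r<\s$ there are random variables $\Sigma_n$ such that
$\liminf\Sigma_n/T_n>r$ almost surely and $\E e^{\Sigma_n-\Lambda_n}\le1$ for large $n$.
\item[(ii)] If $\s<\infty$, there are random variables $\Sigma_n'$ such that
$\limsup\Sigma_n'/T_n\le\s$ almost surely and $\E e^{\Lambda_n-\Sigma_n'}\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $L$ with $H_L>rL'+\log K$, where $L'=L+g+1$. Consider the functions
$\varphi=\Phi(\omega_{t_1},\dots,\omega_{t_k})$ with $\Phi$ continuous and
$t_i\in[0,L]$. Every bounded $\F_L$-measurable function is a limit in $L^1(\P+\Q)$ of a
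uniformly bounded sequence of them. By \eqref{dv}, after adding a constant, we find such
a $\varphi$ with
\begin{equation}\label{test}
K\,\E_\Q e^{\varphi}<1,\qquad\E_\P\varphi>rL'.
\end{equation}
For $0<\eta<1$, let $\varphi^+(\omega)$ and $\varphi^-(\omega)$ be the supremum and
infimum of $\Phi(y)$ over those $y\in A^k$ such that, for each $i$,
$d(y_i,\omega_t)<\eta$ for some $t\in[t_i,t_i+\eta)$. By right continuity, these
functions are $\F_{L+1}$-measurable and converge boundedly to $\varphi$ as $\eta\to0$.
Fix $\eta$ so that the first inequality in \eqref{test} holds for $\varphi^+$ and the
second for $\varphi^-$.

In $\varphi\circ\theta_{jL'}$, replace each $\omega_{jL'+t_i}$ by $\pi_n\omega_t$, where
$t$ is the first positive multiple of $\de_n$ with $t\ge jL'+t_i$. Call the result
$\varphi_{n,j}$. Once $\de_n$ and the mesh of $\pi_n$ are less than $\eta$,
\[
\varphi^-\circ\theta_{jL'}\le\varphi_{n,j}\le\varphi^+\circ\theta_{jL'}.
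\]
Put $\Sigma_n=\sum_{0\le j<\lfloor T_n/L'\rfloor}\varphi_{n,j}$. The left inequality and
Birkhoff's theorem give $\liminf\Sigma_n(X)/T_n>r$. The right inequality and \eqref{mix}
give $\E_\Q e^{\Sigma_n}\le1$. Finally, $\Sigma_n$ is a function of the sampled word.
Summing over words, we get $\E_\P e^{\Sigma_n-\Lambda_n}\le\E_\Q e^{\Sigma_n}\le1$.

(ii) All $H_m$ are finite, so $\P$ has a density $f_m$ with respect to $\Q$ on $\F_m$.
Put $\Sigma_n'=\log f_{\lceil T_n\rceil}(X)$. A change of measure gives
$\E_\P e^{\Lambda_n-\Sigma_n'}\le\E_\Q e^{\Lambda_n}\le1$. It remains to show that
$\ell=\limsup_mm^{-1}\log f_m$ is at most $\s$, $\P$-almost surely.

We have $\E_\P[f_m\circ\theta_1/f_{m+1}]\le\E_\Q[f_m\circ\theta_1]=1$. By Markov's
inequality and Borel--Cantelli, $\ell\circ\theta_1\le\ell$. By stationarity and
ergodicity, $\ell$ is almost surely constant. We may assume $\ell>0$.

Let $0<r<\ell$ and $0<\eta<1/3$. The sets $G_m=\{f_m>e^{rm}\}$ satisfy
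$\Q(G_m)\le e^{-rm}$. Call a \emph{layout} any family of intervals in $[0,R]$ with
integer endpoints, lengths at least $m_0$, and gaps at least $g$. A layout is determined
by its at most $2R/m_0$ endpoints. We can therefore fix $m_0\ge(g+\log K)/\eta$ so that
there are at most $e^{\eta R}$ layouts for all large integers $R$. Then choose $m_1$ so
that the complement $B$ of $\bigcup_{m_0\le m\le m_1}G_m$ has $\P(B)<\eta$.

Let $D_R$ be the event that some layout of total length at least $(1-3\eta)R$ has
$\theta_i\omega\in G_m$ for each of its intervals $[i,i+m]$. By \eqref{mix},
\[
\Q(D_R)\le e^{\eta R}K^{R/m_0}e^{-r(1-3\eta)R}\le e^{2\eta R-r(1-3\eta)R}.
\]
To bound $\P(D_R)$, construct a layout starting from $i=0$. If $\theta_i\omega\in B$,
move to $i+1$. Otherwise pick $m\in[m_0,m_1]$ with $\theta_i\omega\in G_m$, select
$[i,i+m]$, and move to $i+m+g$. Stop when $i>R-m_1$. The uncovered length is at most
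\[
\#\{i<R:\theta_i\omega\in B\}+gR/m_0+m_1,
\]
so $\P(D_R)\to1$ by Birkhoff's theorem. The entropy inequality
$H_R\ge-\P(D_R)\log\Q(D_R)-\log2$ now gives $\s\ge r(1-3\eta)-2\eta$. Let $\eta\to0$ and
$r\to\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
Apply Markov's inequality and Borel--Cantelli to Proposition \ref{lik}. For each $r<\s$,
almost surely $\Lambda_n\ge rT_n-2\log n$ for large $n$. If $\s<\infty$, also
$\Lambda_n\le(\s+o(1))T_n+2\log n$. With \eqref{split} and Proposition \ref{sandwich},
this proves (a) and (b). Markov's inequality alone shows that $\Lambda_n/T_n\to\s$ in
probability. The last estimate of Proposition \ref{sandwich} then gives (c).
\end{proof}

\begin{remark}
The proof of (a) uses only that $\de_n$ and the mesh are eventually less than a number
$\eta=\eta(r)$. For a fixed time step and mesh below $\eta$, it shows that almost surely
all limit points of $S_n$ lie in $[r,\s]$. Thus \eqref{old} also extends to the present
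setting, with the inner limit read as either $\liminf$ or $\limsup$.
\end{remark}

\subsection{The threshold and the size of the oscillations}\label{markov}

From now on $A$ is finite with at least two points, and $X,Y$ are irreducible Markov
chains. Their jump rates are $q(x,y)$ and $\qt(x,y)$, their escape rates are $c(x)$ and
$\ct(x)$, and their invariant laws are $\mu$ and $\tilde\mu$. We assume that
$\qt(x,y)>0$ whenever $q(x,y)>0$, which means that $\s<\infty$. Put
\[
\lambda=\sum_x\mu(x)c(x),\qquad
\gt=\sum_{x\ne y}\mu(x)q(x,y)\log\qt(x,y)-\sum_x\mu(x)\ct(x),
\]
and define $\gamma$ in the same way with $q,c$ in place of $\qt,\ct$. Girsanov's formula
gives $\s=\gamma-\gt$, see \cite[Section 3.1]{CGR}. Let $\Psi$ be as in \eqref{psi}, and
set
\[
\alpha=\limsup_{n\to\infty}\frac{\log n}{T_n}\in[0,\infty].
\]

\begin{theorem}\label{osc}
For the Markov chains above, suppose that $\de_n\to0$ and that $T_n=n\de_n$ is
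nondecreasing and unbounded. Then almost surely
\begin{equation}\label{limits}
\limsup_{n\to\infty}S_n\ge\s+\Psi(\alpha),\qquad
\liminf_{n\to\infty}S_n\le\s-\Psi(\alpha).
\end{equation}
Both are equalities if $T_n/\log\log n\to\infty$. In particular, $S_n$ converges almost
surely if $T_n/\log n\to\infty$, and almost surely fails to converge otherwise.
\end{theorem}

\begin{remark}
We do not determine the two limits when $T_n/\log\log n$ does not tend to infinity. In
that case we prove only \eqref{limits}.
\end{remark}

\begin{remark}
For these chains and $\de_n\to0$, the condition $T_n\to\infty$ in Theorem \ref{lln}(c)
is necessary. Suppose that $T_n\le T$ along a subsequence. With positive probability,
$X$ and $X'$ stay at a state $x$ during $[0,T+1]$, while $Y$ avoids $x$ during $[0,1]$.
On this event $S_n\ge T^{-1}\log(1/\de_n-1)\to\infty$ along the subsequence.
\end{remark}

The case $\alpha=0$ is Theorem \ref{lln}(a), so we assume $\alpha>0$. We collect the
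ingredients of the proof, all under the hypotheses of Theorem \ref{osc}.

Write $u_n=1/\de_n$, and call the intervals $((i-1)\de_n,i\de_n]$ \emph{$n$-cells}. Let
$x_0,x_1,\dots$ be the successive states of $X$, let $\tau_1<\tau_2<\cdots$ be its jump
times, with $\tau_0=0$, and let $N_t$ count its jumps up to time $t$. By the ergodic
theorem, almost surely $\tau_N\sim N/\lambda$ and
\begin{equation}\label{weight}
\prod_{i=1}^N\qt(x_{i-1},x_i)\,e^{-\ct(x_{i-1})(\tau_i-\tau_{i-1})}
=e^{\gt N/\lambda+o(N)}.
\end{equation}
For $\eps>0$ let $I_\eps=\{n:\log n\ge\eps T_n\}$. A path in $C_n$ is \emph{regular} if
it jumps at most once in each $n$-cell contained in $(\de_n,T_n]$.

\begin{lemma}\label{cyl}
Almost surely, for large $n\in I_\eps$, the jumps of $X$ up to time $T_n$ lie in
distinct $n$-cells, and none lies in the first cell. As $n\to\infty$ in $I_\eps$,
\[
\Q(C_n)=\de_n^{N_{T_n}}e^{\gt T_n+o(T_n)},\qquad
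\Q(\text{not regular}\mid C_n)=O(T_n\de_n),\qquad\Lambda_n/T_n\to\s.
\]
\end{lemma}

\begin{proof}
By Borel--Cantelli, $\tau_i-\tau_{i-1}\ge i^{-2}$ for large $i$. On $I_\eps$ we have
$\de_n\le T_ne^{-\eps T_n}$, and the first claim follows.

The transition probabilities of $Y$ over time $\de$ are
$e^{-\ct(x)\de}(1+O(\de^2))$ from $x$ to $x$, and $\de\qt(x,y)(1+O(\de))$ from $x$ to
$y$ if $\qt(x,y)>0$. Multiplying them and using \eqref{weight} gives the formula for
$\Q(C_n)$. The same formula holds for $\P(C_n)$ with $\gamma$ in place of $\gt$, which
gives the limit of $\Lambda_n/T_n$.

Two or more jumps in a given cell have probability $O(\de_n^2)$. Conditionally on $C_n$,
this becomes $O(\de_n)$ for the $N_{T_n}$ cells where $X$ jumps, and stays $O(\de_n^2)$
for the others. The sum is $O(T_n\de_n)$.
\end{proof}

The next lemma provides many grids that are almost equally fine, but out of phase with
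each other. It is the only place where monotonicity of $T_n$ is used.

\begin{lemma}\label{grids}
Let $0<a<\alpha$. There are arbitrarily large $t$ for which one can find $U\ge e^{at}$
and a set $\I_t$ of $M=\lceil e^{at}\rceil$ indices such that, for distinct
$n,m\in\I_t$,
\[
t\le T_n\le t+1/t,\qquad U\le u_n\le(1+t^{-20})U,\qquad|u_n-u_m|\ge t^{20}.
\]
In particular, $\I_t\subset I_{a/2}$ and $\min\I_t\to\infty$.
\end{lemma}

\begin{proof}
Let $a<b<\alpha$. Since $u_n=n/T_n$, there are arbitrarily large $n_0$ with
$\ell:=\log u_{n_0}\ge bT_{n_0}$. Monotonicity gives $u_{n+1}\le u_n+1$ for large $n$.
So for each large integer $j$, the first index $n(j)$ with $u_n\ge j$ satisfies
$u_{n(j)}\in[j,j+1)$.

Let $j$ range over the multiples of $\lceil\ell^{21}\rceil$ in $[e^\ell/2,e^\ell]$. Then
$n(j)\le n_0$, so $T_{n(j)}\le\ell/b$. Sort these indices by the values of
$\lfloor\ell^{21}T_n\rfloor$ and $\lfloor\ell^{21}e^{-\ell}u_n\rfloor$. There are
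$O(\ell^{43})$ classes, so one class has at least $e^\ell\ell^{-65}$ members. Let $t$
and $U$ be the smallest values of $T_n$ and $u_n$ in it. We have $t\le\ell/b$, and
$t\to\infty$ with $n_0$. For large $n_0$ the class thus has at least $M$ members, and
any $M$ of them have the required properties.
\end{proof}

The following two propositions are proved in Section \ref{early}. Taking $\qt=q$ shows
that they apply to $V_n'$ as well.

\begin{proposition}\label{notearly}
If $T_n/\log\log n\to\infty$, $\rho>\Psi(\alpha)$ and $\eps>0$, then almost surely
$V_n>e^{-\rho T_n}$ for all large $n\in I_\eps$.
\end{proposition}

\begin{proposition}\label{isearly}
Let $0<a<\min(\alpha,\lambda)$ and $\eta>0$. As $t\to\infty$ through the values of
Lemma \ref{grids},
\[
\Pr\Big(\min_{n\in\I_t}V_n\le e^{-(\Psi(a)-2\eta)t}\Big)\to1.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{osc}]
Take $a,\eta$ as in Proposition \ref{isearly}, and let $n^*$ be the first minimizer of
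$V_n$ in $\I_t$. It is a function of $(X,Y)$, so Lemma \ref{hit} gives
$\Pr(V'_{n^*}\le e^{-\eta t})\le e^{-\eta t}$. By \eqref{split}, Lemma \ref{cyl} and
Proposition \ref{isearly},
\[
\Pr\Big(\min_{n\in\I_t}S_n\le\s-\Psi(a)+4\eta\Big)\to1.
\]
A sequence of events whose probabilities tend to one occurs infinitely often almost
surely. Let $\eta\to0$ and $a\to\min(\alpha,\lambda)$ to obtain the second inequality in
\eqref{limits}. Exchanging the roles of $V_n$ and $V_n'$ gives the first.

Now suppose that $T_n/\log\log n\to\infty$, and take $\eps=\Psi(\alpha)/6$. Outside
$I_\eps$, Theorem \ref{lln}(b) gives $|S_n-\s|\le\Psi(\alpha)+o(1)$. Inside $I_\eps$,
Propositions \ref{sandwich} and \ref{notearly} place both $T_n^{-1}\log V_n$ and
$T_n^{-1}\log V_n'$ in $[-\Psi(\alpha)-o(1),o(1)]$. By \eqref{split} and Lemma
\ref{cyl}, the same bound on $|S_n-\s|$ holds there.
\end{proof}

\section{Early matches}\label{early}

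We write $|\cdot|$ for Lebesgue measure. The positions of the jumps within their cells
are controlled by the following lemma.

\begin{lemma}\label{equi}
Let $\tau=\tau'+\xi$, where $\tau'$ is a constant and $\xi$ is exponential with rate
$c\le\max_xc(x)$.
\begin{enumerate}
\item[(i)] For $u>0$, the density of $u\tau$ modulo $1$ lies in $[e^{-c/u},e^{c/u}]$.
\item[(ii)] If $\Delta\ge1$ and $\Delta\le u'-u\le u/\Delta$, then for all arcs
$\Gamma,\Gamma'$ of $\R/\mathbb Z$,
\[
\Pr(u\tau\in\Gamma,\ u'\tau\in\Gamma')\le|\Gamma|\,\big(|\Gamma'|+O(\Delta^{-1/2})\big),
\]
with a constant depending only on $\max_xc(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the ratio of the supremum to the infimum of the density is $e^{c/u}$.

For (ii), put $v=u'-u$, $m=\lceil\sqrt\Delta\rceil$ and $j=\lfloor mv\xi\rfloor$. By (i),
each residue of $j$ modulo $m$ has probability at most $e^{c/v}/m$. Given $j$, the
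variable $u\tau$ ranges over an interval of length $u/(mv)$, on which its density varies
by a factor $e^{c/(mv)}$. Hence $w=u\tau\bmod1$ has conditional density at most
$e^{c/(mv)}(1+mv/u)=1+O(\Delta^{-1/2})$.

The event in question requires that $w\in\Gamma$ and that the arc
$w+v\tau'+[j/m,(j+1)/m)$ meet $\Gamma'$. For fixed $w$, at most $m|\Gamma'|+2$ residues
qualify. The probability is therefore at most
$(1+O(\Delta^{-1/2}))\,|\Gamma|\,(|\Gamma'|+2/m)$.
\end{proof}

Given the sequence $(x_i)$, the holding times of $X$ are independent exponential
variables. We can thus apply the lemma successively to $\tau_1,\dots,\tau_N$, for
deterministic $N$, and multiply the bounds.

\subsection{Upper bound on the gain}

\begin{proof}[Proof of Proposition \ref{notearly}]
Call $k$ an \emph{early match} for $n$ if $\theta_{k\de_n}Y\in C_n$ and
$1\le k\le e^{-\rho T_n}/\Q(C_n)$. We must show that only finitely many $n\in I_\eps$
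have one.

\emph{Step 1: irregular matches.} By Lemma \ref{cyl}, given $X$, the probability of an
early match that is not regular is
\[
O(T_n\de_ne^{-\rho T_n})=O(T_n^2e^{-\rho T_n}/n).
\]
Since $T_n/\log\log n\to\infty$, this is eventually less than $1/(n\log^2n)$. By
Borel--Cantelli, only regular matches remain to be considered.

\emph{Step 2: grouping the grids.} Fix $0<\eta<1$ with $(1+3\eta)\Psi(\alpha)<\rho$. For
integers $N\ge1$ and $j\ge0$, put $U=(1+1/N)^j$ and
\[
I_{N,j}=\{n\in I_\eps:\ |\lambda T_n-N|\le\eta N,\ U\le u_n<(1+1/N)U\}.
\]
These classes are deterministic. Almost surely, each large $n\in I_\eps$ belongs to one
with $N=N_{T_n}$. If a class contains an index $n$, then $U$ is exponentially large in
$N$, and $j\le2N\log n=e^{o(N)}$. So for each $N$ there are $e^{o(N)}$ nonempty classes.
If $\alpha<\infty$ and $N$ is large, each class has at most
$M=e^{(1+2\eta)\alpha N/\lambda}$ members.

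\emph{Step 3: the volume of a union of boxes.} For $n\in I_{N,j}$, let $B_n$ be the set
of $z\in\R^N$ such that, for every $i\le N$, the point $\tau_i+z_i/U$ is within $1/(NU)$
of the $n$-cell containing $\tau_i$. Let $B_{N,j}=\bigcup_{n\in I_{N,j}}B_n$. This set is
contained in $[-1-1/N,1+1/N]^N$.

For fixed $z$, the event $z\in B_n$ confines $u_n\tau_i\bmod1$ to a set of measure at
most $(1+2/N-|z_i|)_+$. By Lemma \ref{equi}(i), for large $N$,
\[
\Pr(z\in B_n)\le2\prod_{i=1}^N(1+2/N-|z_i|)_+ .
\]
Suppose $\alpha<\lambda$. As in Gallager's random coding bound \cite{Ga}, we combine the
union bound with $\min(1,x)\le x^\beta$ for $0<\beta\le1$. Integrating over $z$ gives
\[
\E|B_{N,j}|\le(2M)^\beta\Big(\frac{2(1+2/N)^{1+\beta}}{1+\beta}\Big)^N
=O\Big(M^\beta\Big(\frac2{1+\beta}\Big)^N\Big).
\]
For $\beta=\min(1,\lambda/\alpha-1)$ we have
$\beta\alpha+\lambda\log\frac2{1+\beta}=\Psi(\alpha)$, and hence
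\[
\E|B_{N,j}|=O\big(e^{(1+2\eta)\Psi(\alpha)N/\lambda}\big).
\]
If $\alpha\ge\lambda$, the same bound follows from $|B_{N,j}|\le(2+2/N)^N$. By Markov's
inequality and Borel--Cantelli, almost surely, for large $N$ and all $j$,
\begin{equation}\label{vol}
|B_{N,j}|\le e^{(1+3\eta)\Psi(\alpha)N/\lambda}.
\end{equation}

\emph{Step 4: regular matches.} Condition on $X$, and consider those $n\in I_{N,j}$ with
$N_{T_n}=N$. Uniformly over them and over $j$, we have $T_n=N/\lambda+o(N)$ and
$\Q(C_n)=U^{-N}e^{\gt N/\lambda+o(N)}$. An early match therefore has $1\le k\le R$, where
\[
R=U^Ne^{-(\gt+\rho)N/\lambda+o(N)}.
\]
We may assume $R\ge1$.

If the match is regular, $Y$ makes the consecutive jumps $x_0\to x_1\to\dots\to x_N$ at
times $\sigma_1<\dots<\sigma_N$, with $\sigma_i-k\de_n$ in the $n$-cell of $\tau_i$. Let
$b$ be a multiple of $1/(NU)$ nearest to $k\de_n$. There are at most $3NR$ possible
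values of $b$, and
\begin{equation}\label{form}
\sigma_i=b+\tau_i+z_i/U\quad(1\le i\le N)\qquad\text{for some }z\in B_{N,j}.
\end{equation}
The expected number of such runs of consecutive jumps with times in $d\sigma$ is
\[
\tilde\mu(x_0)\qt(x_0,x_1)\prod_{i=2}^N\qt(x_{i-1},x_i)
e^{-\ct(x_{i-1})(\sigma_i-\sigma_{i-1})}\,d\sigma .
\]
By \eqref{weight}, this density is at most $e^{\gt N/\lambda+o(N)}$ at the points
\eqref{form}. So the conditional probability that any of the indices considered has an
early regular match is at most
\[
3NR\,U^{-N}|B_{N,j}|\,e^{\gt N/\lambda+o(N)}=|B_{N,j}|\,e^{-\rho N/\lambda+o(N)}.
\]
By \eqref{vol} and the choice of $\eta$, this is summable over the nonempty classes. The
Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Lower bound on the gain}

We use a truncated second moment, of the kind familiar from the random energy model
\cite{De}. The truncation discards displacements that are covered by too many cubes.

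\begin{proof}[Proof of Proposition \ref{isearly}]
Let $\I=\I_t$, $M$ and $U$ be as in Lemma \ref{grids}. There is a deterministic set of at
most $t$ integers, all of the form $\lambda t+o(t)$, which contains $N_t$ with
probability tending to one. In Steps 1--3, $N$ is a fixed element of this set, and all
estimates are uniform in $N$.

\emph{Step 1: truncation.} Put
\[
p(z)=\prod_{i=1}^N(1-|z_i|),\qquad
G=\big\{z:\max_i|z_i|\le1-t^{-2},\ Mp(z)\le1\big\},\qquad\nu=M\int_Gp .
\]
We claim that
\begin{equation}\label{nu}
\nu\ge e^{\Psi(a)t-o(t)}.
\end{equation}
Under the probability density $p$ on $[-1,1]^N$, the variables $\xi_i=-\log(1-|z_i|)$
are independent and exponential with mean $1/2$. The set $G$ is given by
$\max\xi_i\le2\log t$ and $\sum\xi_i\ge\log M$. Change the mean to $h$, where
$\max(1/2,a/\lambda)<h<1$. Under the new law, with probability tending to one, $G$
occurs and $|\sum\xi_i-hN|\le N^{2/3}$. On that event, the density of the old law
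relative to the new one is $e^{-N(2h-1-\log2h)+o(N)}$. Thus
\[
\liminf t^{-1}\log\nu\ge a-\lambda(2h-1-\log2h).
\]
As $h\downarrow\max(1/2,a/\lambda)$, the right side tends to $\Psi(a)$. This proves
\eqref{nu}.

\emph{Step 2: total volume of the truncated cubes.} For $n\in\I$ put
\[
B_n=\{z\in G:\ \tau_i+\de_nz_i\text{ lies in the $n$-cell of $\tau_i$, for all }i\le N\}.
\]
Then $|B_n|\le1$. For fixed $z\in G$, the $i$th condition says that $u_n\tau_i\bmod1$
belongs to an arc of length $1-|z_i|\ge t^{-2}$. Lemma \ref{equi} with $\Delta=t^{20}$
gives a relative error $O(t^{-8})$ for each $i$. Hence, for $z,z'\in G$ and $n\ne m$,
\begin{equation}\label{pair}
\begin{split}
\Pr(z\in B_n)&=(1+O(t^{-7}))\,p(z),\\
\Pr(z\in B_n,\ z'\in B_m)&\le(1+O(t^{-7}))\,p(z)p(z').
\end{split}
\end{equation}
So $\sum_n|B_n|$ has mean $(1+O(t^{-7}))\nu$ and second moment at most
$2\nu+(1+O(t^{-7}))\nu^2$. Since $\nu$ is exponentially large, Chebyshev's inequality
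gives
\begin{equation}\label{cheb}
\Pr\Big(\sum_{n\in\I}|B_n|<\nu/2\Big)=O(t^{-7}).
\end{equation}

\emph{Step 3: placing the cubes along the time axis.} Put
\[
J=\big\lceil U^{N-1}e^{-(\gt+\Psi(a)-\eta)t}\big\rceil .
\]
The number being rounded tends to infinity, because $U\ge e^{at}$. Let $\mathcal K_n$ be
the set of integers $k$ such that $k\de_n\in(3tj,3tj+1/t]$ for some $0\le j<J$. It has
$(1+o(1))JU/t$ elements. For $k\in\mathcal K_n$ define
\[
D_{n,k}=\{(k\de_n+\tau_i+\de_nz_i)_{i\le N}:z\in B_n\}\subset\R^N.
\]
Let $D$ be the union of these sets over $n\in\I$ and $k\in\mathcal K_n$, and let $Z$ be
the sum of their indicator functions. Write $\kappa=JU^{1-N}\nu/t$. Since
$\de_n^N=(1+o(1))U^{-N}$, \eqref{cheb} shows that $\int Z\ge\kappa/4$ with probability
$1-O(t^{-7})$.

We next bound $\E\int Z^2$. For fixed $n$ the sets $D_{n,k}$ are disjoint, so the terms
with equal grid indices contribute $O(\kappa)$. For $n\ne m$, the set $D_{n,k}$ can meet
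$D_{m,l}$ only if $|k\de_n-l\de_m|\le2/U$, which leaves at most five values of $l$. A
common point has coordinates $z\in B_n$ and $z'\in B_m$ related by
\[
k\de_n+\de_nz_i=l\de_m+\de_mz_i'\qquad(1\le i\le N).
\]
This relation does not involve $X$, so \eqref{pair} applies. Since $p(z')\le1/M$ on $G$,
\[
\E|D_{n,k}\cap D_{m,l}|\le\frac{2U^{-N}}M\int_Gp=\frac{2U^{-N}\nu}{M^2}.
\]
Summing gives $\E\int Z^2=O(\kappa)$. Thus $\int Z^2\le t^2\kappa$ with probability
$1-O(t^{-2})$. By the Cauchy--Schwarz inequality and \eqref{nu}, with probability
$1-O(t^{-2})$,
\begin{equation}\label{big}
|D|\ge\frac{(\int Z)^2}{\int Z^2}\ge\frac{\kappa}{16t^2}\ge e^{(\eta-\gt)t-o(t)}.
\end{equation}
By a union bound over $N$, \eqref{big} holds for $N=N_t$ with probability tending to
one.

\emph{Step 4: finding a match in $Y$.} Take $N=N_t$. With probability tending to one,
\eqref{big} holds, $X$ does not jump in $[t-1/t,t+1/t]$, and the conclusions of Lemma
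\ref{cyl} apply to all $n\in\I$. Condition on such an $X$. Then $N_{T_n}=N$ for every
$n\in\I$.

Let $D^j$ be the union of the sets $D_{n,k}$ with $k\de_n\in(3tj,3tj+1/t]$. Each
$\sigma\in D^j$ is an increasing sequence in the interval $(3tj,3tj+t+2/t]$, and
$|\sigma_i-3tj-\tau_i|\le2/t$. Let $E_j$ be the event that $Y_{3tj}=x_0$ and that $Y$
makes exactly $N$ jumps in this interval, to the states $x_1,\dots,x_N$, with vector of
jump times in $D^j$.

The density of such paths is $\tilde\mu(x_0)\prod_i\qt(x_{i-1},x_i)$ times the
exponential of $-\int\ct(Y_r)\,dr$ over the interval. By \eqref{weight} it equals
$e^{\gt t+o(t)}$, uniformly in $j$ and $\sigma\in D^j$. Therefore
\[
\sum_{0\le j<J}\Q(E_j)\ge e^{\gt t-o(t)}|D|\ge e^{\eta t-o(t)}.
\]
For large $t$ the intervals are more than $g$ apart. By \eqref{miss}, some $E_j$ occurs
with probability tending to one.

When $E_j$ occurs, the jump times lie in some $D_{n,k}$. For each $i$, the time
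$\sigma_i-k\de_n$ is then in the $n$-cell of $\tau_i$, and
$k\de_n+T_n\le3tj+t+2/t$. Hence $\theta_{k\de_n}Y\in C_n$, and
$W_n(X|Y)\le k\le6tJU$. Lemma \ref{cyl} and the definition of $J$ now give
\[
V_n\le6tJU\cdot U^{-N}e^{\gt t+o(t)}=e^{-(\Psi(a)-\eta)t+o(t)}.\qedhere
\]
\end{proof}

\end{document}
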